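\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}
\usepackage[authoryear]{natbib}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Gr}{\mathcal{G}}
\newcommand{\Risk}{\mathcal{R}}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\bin}{bin}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{On the minimax recovery of the mixing distribution in beta and generalized Dirichlet mixture models}
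\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study estimation of an arbitrary mixing distribution over all shape parameters of a beta or generalized Dirichlet mixture. The data are $n$ compositions, or $n$ count vectors with $N$ trials each. On any compact parameter set we prove a dichotomy: either two distinct finite mixing distributions give the same mixture, or all mixing distributions can be estimated uniformly well. In the second case, when the set has interior, the minimax Wasserstein risk for compositions has exact order $(\log n\,\log\log n)^{-1/2}$ in every dimension. We also find the exact order for counts, uniformly in $n$ and $N$. The same rates hold for Beta-Liouville mixtures. For ordinary Dirichlet and Dirichlet-multinomial mixtures on three or more categories we obtain the same upper bound, and a lower bound with a different exponent. The main tool is a harmonic measure estimate on the maximal abelian cover of the thrice-punctured sphere.
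\end{abstract}

\section{Introduction}
\label{sec:intro}

Mixtures of beta, Dirichlet and generalized Dirichlet distributions are standard models for proportions drawn from a heterogeneous population. Combined with multinomial sampling, they are also standard models for overdispersed counts; see, e.g., \citet{Ji2005}, \citet{Bouguila2008} and \citet{Holmes2012}. The heterogeneity is described by the mixing distribution, so one wants to know whether the data determine it, and how accurately.

Identifiability fails for unrestricted beta mixtures \citep{Ahmad1982}. \citet{NguyenGupta2026} showed that it fails for the Dirichlet densities $f_\alpha$, $\alpha\in\R_{>0}^J$, because
\begin{equation}\label{eq:shift}
f_\alpha=\sum_{j=1}^J\frac{\alpha_j}{\alpha_1+\dots+\alpha_J}\,f_{\alpha+e_j},
\end{equation}
where $e_1,\dots,e_J$ is the standard basis. They found parameter regions on which finite mixtures are identifiable, and asked for positive results on the generalized Dirichlet and Beta-Liouville families. \citet{Le2026} showed that \eqref{eq:shift} also obstructs infinite mixtures, and that the minimax risk then stays away from zero. They left open how the mixing distribution should be constrained to permit its recovery. Identifiability criteria for infinite mixtures of other multiparameter kernels appear in \citet{NguyenNguyen2026} and \citet{Logistic2026}. For beta mixtures, rates are known for estimating the density \citep{Rousseau2010}, but we know of none for an arbitrary joint distribution of the two shape parameters. This is an unusual inverse problem, since a bivariate distribution has to be recovered from a univariate one. We determine its minimax rate, and that of its multivariate and discrete versions.

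Let $J\ge2$ and $d=J-1$. For $\theta=(\theta_1,\dots,\theta_d)\in\R_{>0}^{2d}$, with $\theta_j=(a_j,b_j)$, let $Y\in(0,1)^d$ have density
\[
g_\theta(y)=\gamma(\theta)\prod_{j=1}^d y_j^{a_j-1}(1-y_j)^{b_j-1},
\qquad
\gamma(\theta)=\prod_{j=1}^d\frac{\Gamma(a_j+b_j)}{\Gamma(a_j)\Gamma(b_j)}.
\]
The generalized Dirichlet distribution \citep{Connor1969} is the law of the composition
\[
X_j=Y_j\prod_{i<j}(1-Y_i)\quad(1\le j\le d),\qquad X_J=\prod_{i\le d}(1-Y_i).
\]
The map $Y\mapsto X$ is a bijection onto the open simplex. The case $d=1$ is the beta family, and the Dirichlet and Beta-Liouville families correspond to linear restrictions on $\theta$.

For a Borel probability measure $G$ on $\Theta\subseteq\R_{>0}^{2d}$, put $m_G=\int g_\theta\,dG(\theta)$. When $Y$ has density $m_G$, write $P_G^\infty$ for the law of $X$. Write $P_G^N$ for the law of the category counts in $N$ draws that are conditionally independent with probabilities $X$. For $d=1$ this is a beta-binomial mixture. We write $\TV(P,P')=\sup_A|P(A)-P'(A)|$, and $W_1$ for the Wasserstein distance with Euclidean cost.

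\begin{defn}
The class $\mathcal M(\Theta)$ of all mixtures on $\Theta$ is identifiable if $m_G=m_{G'}$ almost everywhere implies $G=G'$. The class $\mathcal F(\Theta)$ of finite mixtures is identifiable if this implication holds for finitely supported $G$ and $G'$. For $n\ge3$ and $N\in\{1,2,\dots,\infty\}$, the minimax risk is
\[
\Risk_{n,N}(\Theta)=\inf_{\widehat G}\sup_G\,\mathbb E_G\,W_1(\widehat G,G).
\]
Here $G$ ranges over all probability measures on $\Theta$, and $\widehat G$ over all estimators based on $n$ independent observations from $P_G^N$.
\end{defn}

Our rates are expressed through the function
\begin{equation}\label{eq:Lambda}
\Lambda(L,N)=\min\Bigl\{N,\;L\log\bigl(2+\min\{L,\log(1+N/L)\}\bigr)\Bigr\}.
\end{equation}
Let $\Theta$ be compact with nonempty interior, and assume only the necessary condition that $\mathcal F(\Theta)$ is identifiable. Our main result, Theorem~\ref{thm:main}, is that
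\[
\Risk_{n,N}(\Theta)\asymp\Lambda(\log n,N)^{-1/2},
\]
uniformly in $n$ and $N$. In particular, for large $n$ and fixed $\epsilon>0$,
\[
\Risk_{n,N}(\Theta)\asymp
\begin{cases}
N^{-1/2}, & N\le\log n,\\
(\log n\,\log\log\log n)^{-1/2}, & N\asymp(\log n)^{1+\epsilon},\\
(\log n\,\log\log n)^{-1/2}, & \exp\{(\log n)^\epsilon\}\le N\le\infty.
\end{cases}
\]
These orders do not depend on $d$. For comparison, the rate for binomial mixtures with $N\lesssim\log n$ is $N^{-1}$ \citep{Tian2017,Vinayak2019}. For beta mixtures on a closed rectangle, our hypothesis says exactly that one side is shorter than $1$. For ordinary Dirichlet mixtures with $J\ge3$ the upper bound still holds, but our lower bound has exponent $(J-1)/J$ in place of $1/2$. We do not determine the exact rate in that case.

The upper bound comes from analytic continuation. Carrying $y$ around $0$ and $1$ multiplies $y^a(1-y)^b$ by $\e^{2\pi\ii(k_1a+k_2b)}$, where $k_1,k_2$ are the winding numbers. The branches of a mixture density therefore record Fourier coefficients of a reweighted mixing distribution. They live on the class surface of the thrice-punctured sphere, which \citet{LyonsMcKean1984} and \citet{McKeanSullivan1984} proved to be transient. We quantify how smallness on the real interval spreads to distant sheets. The exponent $1/2$ comes from the decay of a Green function, and the iterated logarithm from the capacity of the part of the interval that the data can see. The result is an inverse bound in the sense of \citet{Nguyen2013}.

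Several ingredients are known. The Fourier decomposition of heat kernels on abelian covers is standard; see, e.g., \citet{GengIyer2021}. The linear growth of the twisted ground state energy in the presence of cusps goes back to \citet{Epstein1987}. The passage to $d>1$ uses the product property of relative extremal functions \citep{Edigarian1997}, of which we prove the case we need. The lower bound is a dimension count in the spirit of moment matching; see, e.g., \citet{WuYang2020}.

Section~\ref{sec:surface} proves the harmonic measure estimate, and Section~\ref{sec:inverse} derives the inverse bound from it. Section~\ref{sec:minimax} establishes the minimax rate. Section~\ref{sec:implications} makes the hypothesis explicit for convex sets and treats the Beta-Liouville and Dirichlet families. The letters $c$ and $C$ denote positive constants that may change from line to line. In Section~\ref{sec:surface} they depend at most on a compact set $Q$, and afterwards at most on the parameter set.

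\section{Harmonic measure on the class surface}
\label{sec:surface}

Let
\[
V=\{z\in\C^2:\e^{z_1}+\e^{z_2}=1\},\qquad\Sigma=\C\setminus\{0,1\}.
\]
The map $z\mapsto x=\e^{z_1}$ is a covering $V\to\Sigma$, with deck transformations $z\mapsto z+2\pi\ii k$, $k\in\Z^2$. Loops around $0$ and $1$ generate these, so $V$ is a connected Riemann surface. For $y\in(0,1)$ put $\iota(y)=(\log y,\log(1-y))\in V$.

We regard the left half-plane as a subset of $V$ through $w\mapsto(w,\log(1-\e^w))$, with the principal logarithm, and write $w=-s+\ii v$. In this chart, $w\mapsto w+2\pi\ii$ is the deck transformation with $k=(1,0)$. For $S\ge1$ and $R>1$, define the domain and the arc
\[
\Omega_S=\{z\in V:|\re z_1|<S,\ \re z_2>-S\},
\qquad
K_R=\iota\bigl([\e^{-R},\e^{-1}]\bigr).
\]
In the chart, $K_R$ is the segment $\{1\le s\le R,\ v=0\}$.

Let $\sigma$ be the measure with Lebesgue density $(1+|x|^2)^{-2}$ on $\Sigma$, and also its lift to $V$. Write $\|\cdot\|$ for the $L^2(\sigma)$ norm, and $\En(f)=\int|\nabla f|^2$ for the conformally invariant Dirichlet integral. We use standard facts on heat kernels, Green functions and capacities, as surveyed by \citet{Grigoryan1999}.

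For $t\in\T=[-1/2,1/2]^2$, call $f$ \emph{$t$-periodic} if $f(z+2\pi\ii k)=\e^{2\pi\ii\langle k,t\rangle}f(z)$ for all $k$. Then $|f|$ and $|\nabla f|$ descend to $\Sigma$, and we take $\|f\|$ and $\En(f)$ over $\Sigma$. For $f\in C_c^\infty(V)$, the function
\[
f_t(z)=\sum_{k\in\Z^2}\e^{-2\pi\ii\langle k,t\rangle}f(z+2\pi\ii k)
\]
is $t$-periodic. Fourier inversion and Parseval's identity give
\begin{equation}\label{eq:bloch}
f=\int_\T f_t\,dt,\qquad\|f\|^2=\int_\T\|f_t\|^2\,dt,\qquad\En(f)=\int_\T\En(f_t)\,dt.
\end{equation}

\subsection{The capacity of $K_R$}

\begin{lem}\label{lem:twist}
Let $f$ be smooth and $t$-periodic, with $|f|$ compactly supported in $\Sigma$. Then
\[
|t|\left(\|f\|^2+\int_0^{2\pi}|f(-1+\ii v)|^2\,dv\right)\le C\,\En(f).
\]
\end{lem}

\begin{proof}
Put $q(s)=\int_0^{2\pi}|f(-s+\ii v)|^2\,dv$. As a function of $v$, $f$ has frequencies in $t_1+\Z$, so $\int_0^{2\pi}|\partial_vf|^2\,dv\ge t_1^2q(s)$. Hence
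\[
|t_1q'(s)|\le t_1^2q(s)+\int_0^{2\pi}|\partial_sf|^2\,dv\le\int_0^{2\pi}|\nabla f|^2\,dv.
\]
Since $q$ vanishes for large $s$, we get $|t_1|q(s)\le\En(f)$ for all $s\ge1$. Integrating over $1\le s\le2$ gives
\[
|t_1|\int_{A_1}|f|^2\,d\sigma\le C\,\En(f),\qquad A_1=\{\e^{-2}\le|x|\le\e^{-1}\}.
\]
Exchanging $z_1$ and $z_2$ gives the same bound for $t_2$ and $A_2=1-A_1$.

Now $|f|$ is a Lipschitz function on the Riemann sphere. The Poincar\'e inequality there, and the trace inequality on the circle $|x|=\e^{-1}$, yield
\[
\|f\|^2+q(1)\le C\left(\En(f)+\int_{A_j}|f|^2\,d\sigma\right),\qquad j=1,2.
\]
Choose $j$ with $|t_j|\ge|t|/2$, and multiply by $|t|\le1$.
\end{proof}

The next lemma is the source of the iterated logarithm in \eqref{eq:Lambda}.

\begin{lem}\label{lem:cap}
Let $R\ge14$. If $f\in C_c^\infty(V)$ is real and $f\ge1$ on $K_R$, then $\En(f)\ge c\log R$.
\end{lem}

\begin{proof}
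For an integer $m\ge1$, let $F_m$ be the average of $f(-1+\ii v)$ over $2\pi m\le v\le4\pi m$. By \eqref{eq:bloch},
\[
F_m=\int_\T D_m(t_1)\,\frac1{2\pi}\int_0^{2\pi}f_t(-1+\ii v)\,dv\,dt,
\qquad
D_m(t_1)=\frac1m\sum_{j=m}^{2m-1}\e^{2\pi\ii jt_1}.
\]
We have $|D_m(t_1)|\le\min\{1,(m|t_1|)^{-1}\}$ and $|t|\ge|t_1t_2|^{1/2}$. Lemma~\ref{lem:twist} and the Cauchy--Schwarz inequality therefore give
\begin{equation}\label{eq:Fm}
F_m^2\le C\,\En(f)\int_\T\frac{|D_m(t_1)|^2}{|t|}\,dt\le Cm^{-1/2}\En(f).
\end{equation}

Suppose that $4\pi m\le R-1$. Let $\En_m$ be the Dirichlet integral of $f$ over the quarter annulus
\[
\{-1+r\e^{\ii\vartheta}:2\pi m<r<4\pi m,\ \pi/2<\vartheta<\pi\}.
\]
Its side $\vartheta=\pi$ lies in $K_R$, so $1-f(-1+\ii r)\le\int_{\pi/2}^\pi|\nabla f|\,r\,d\vartheta$. Averaging over $r$ and applying Cauchy--Schwarz gives $1-F_m\le C\En_m^{1/2}$.

Sum this over $m=1,2,4,\dots,2^{M-1}$, where $M=1+\lfloor\log_2((R-1)/(4\pi))\rfloor\ge1$. The quarter annuli are disjoint, so \eqref{eq:Fm} yields
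\[
M\le C\,\En(f)^{1/2}+CM^{1/2}\En(f)^{1/2}.
\]
Thus $\En(f)\ge cM\ge c\log R$.
\end{proof}

\subsection{The Green function of $\Omega_S$}

Let $H\ge0$ be the Dirichlet Laplacian on $L^2(\Omega_S,\sigma)$ associated with the form $\En$. The Green function $\Gr$ of $\Omega_S$ is the integral over $\tau>0$ of the nonnegative kernel of $\e^{-\tau H}$. It is superharmonic in each variable, and is unchanged when the same deck transformation is applied to both.

\begin{lem}\label{lem:green}
Let $Q\subset V$ be compact. There are $c,\delta,S_0>0$ such that, for $S\ge S_0$ and $14\le R\le\sqrt S$,
\[
\Gr(z+2\pi\ii k,z')\ge c/S,\qquad z\in Q,\quad|k|_\infty\le\delta S,\quad z'\in K_R.
\]
\end{lem}

\begin{proof}
Fix $\phi\in C_c^\infty(V)$ with $\phi\ge0$ and $\int\phi\,d\sigma=1$, supported in a disc that projects injectively to $\Sigma$. Then $\|\phi_t\|=\|\phi\|$. Put $\phi^k=\phi(\cdot-2\pi\ii k)$, and take $S$ large. The transform \eqref{eq:bloch} decomposes $H$ into the Dirichlet Laplacians $H_t$ on $t$-periodic functions. Taking real parts in this decomposition gives
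\begin{equation}\label{eq:heat}
\langle\e^{-\tau H}\phi,\phi^k\rangle=\int_\T\cos(2\pi\langle k,t\rangle)\,q_\tau(t)\,dt,
\qquad
q_\tau(t)=\langle\e^{-\tau H_t}\phi_t,\phi_t\rangle.
\end{equation}
Lemma~\ref{lem:twist} shows that $H_t\ge c|t|$. Hence $0\le q_\tau(t)\le C\e^{-c\tau|t|}$.

We claim that $q_\tau(t)\ge c$ when $|t|\le1/S$ and $\tau\le2S$. Put
\[
\rho(z)=\max\{|\re z_1|,-\re z_2\},
\qquad
\psi(z)=\min\bigl\{1,(2-4\rho(z)/S)_+\bigr\}\,\e^{\ii\langle t,\im z\rangle}.
\]
The function $\psi$ is $t$-periodic and locally Lipschitz, and it vanishes where $\rho\ge S/2$. In the coordinate $x$,
\[
|\nabla\psi|\le CS^{-1}\bigl(|x|^{-1}+|1-x|^{-1}\bigr).
\]
The Lebesgue integral of $|x|^{-2}+|1-x|^{-2}$ over the projection of $\Omega_S$ is at most $CS$. Thus $\En(\psi)\le C/S$. Also $\|\psi\|\le C$, and for large $S$,
\[
|\langle\phi_t,\psi\rangle|=\left|\int_V\phi\,\overline\psi\,d\sigma\right|\ge\frac12.
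\]
Let $\Pi$ be the spectral projection of $H_t$ onto $[0,A/S]$. Then $\|\psi-\Pi\psi\|^2\le C/A$, so a large constant $A$ ensures that $|\langle\Pi\phi_t,\psi\rangle|\ge1/4$. It follows that $q_\tau(t)\ge\e^{-2A}\|\Pi\phi_t\|^2\ge c$, as claimed.

Insert $\cos u\ge1-u^2/2$ and the two bounds on $q_\tau$ into \eqref{eq:heat}. For $S\le\tau\le2S$ we obtain
\[
\langle\e^{-\tau H}\phi,\phi^k\rangle\ge cS^{-2}-C|k|^2S^{-4}.
\]
Choose $\delta$ small and integrate over these $\tau$. This gives
\begin{equation}\label{eq:smeared}
\iint\Gr(z,z')\,\phi^k(z)\,\phi^{k'}(z')\,d\sigma(z)\,d\sigma(z')\ge c/S,
\qquad|k|_\infty,|k'|_\infty\le\delta S.
\end{equation}

Enlarge $Q$ to contain the support of $\phi$ and the arc $\{s=1,\ 0\le v\le2\pi\}$. Fix a connected, relatively compact neighborhood of $Q$. It lies in $\Omega_S$ for large $S$, together with all its deck translates. By the weak Harnack inequality, every nonnegative superharmonic function $h$ on it satisfies $\min_Qh\ge c\int h\phi\,d\sigma$. Applying this in each variable of \eqref{eq:smeared} gives
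\[
\Gr(z+2\pi\ii k,z'+2\pi\ii k')\ge c/S,\qquad z,z'\in Q,\quad|k|_\infty,|k'|_\infty\le\delta S.
\]
Since $R\le\delta S$ for large $S$, the function $\Gr(z+2\pi\ii k,\cdot)$ is at least $c/S$ on the side $s=1$ of the square
\[
\{1\le s\le1+2R,\ |v|\le R\}\subset\Omega_S.
\]
By scaling, the harmonic measure of that side, seen from any point of $K_R$, is at least an absolute constant. The minimum principle completes the proof.
\end{proof}

We now combine Lemmas~\ref{lem:cap} and~\ref{lem:green} and pass to $V^d\subset\C^{2d}$.

\begin{thm}\label{thm:harmonic}
Let $Q\subset V$ be compact. There are $c,\delta,S_0>0$ with the following property. Let $S\ge S_0$ and $14\le R\le\sqrt S$. If $u$ is plurisubharmonic on $\Omega_S^d$, with $u\le0$ everywhere and $u\le-1$ on $K_R^d$, then
\[
u(z+2\pi\ii k)\le-\frac{c\log R}{S},\qquad z\in Q^d,\quad k\in\Z^{2d},\quad|k|_\infty\le\delta S.
\]
\end{thm}

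\begin{proof}
Let $U$ be a smoothly bounded, relatively compact subdomain of $\Omega_S$ containing $K_R$. Let $h_U$ be continuous on $\overline U$, harmonic on $U\setminus K_R$, equal to $1$ on $K_R$ and equal to $0$ on $\partial U$. Since $K_R$ is an arc, $U\setminus K_R$ is connected. On this set $0<h_U<1$, and $h_U$ is nowhere locally constant.

We have $h_U=\int\Gr_U(\cdot,z')\,d\nu_U(z')$, where $\Gr_U$ is the Green function of $U$ and $\nu_U$ is the equilibrium measure on $K_R$. The mass of $\nu_U$ is the capacity of $K_R$ in $U$, which is at least $c\log R$ by Lemma~\ref{lem:cap}. As $U$ increases to $\Omega_S$, the lower semicontinuous functions $\Gr_U$ increase to $\Gr$. By Lemma~\ref{lem:green} and compactness of $K_R$, for each $z\in Q$ and $|k|_\infty\le\delta S$,
\[
h_U(z+2\pi\ii k)\ge\frac{c\log R}{S}\qquad\text{for all sufficiently large }U.
\]
It therefore suffices to prove that
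\[
u+\kappa\le0\quad\text{on }\overline U^{\,d},\qquad\text{where }\kappa(z^{(1)},\dots,z^{(d)})=\min_jh_U(z^{(j)}).
\]

Suppose that the upper semicontinuous function $u+\kappa$ has a positive maximum. Its maximizers form a compact set, so we may choose one, $z_*$, at which $\kappa$ is smallest. The hypotheses on $u$ force $0<\kappa(z_*)<1$. Let $I$ be the set of $j$ with $h_U(z_*^{(j)})=\kappa(z_*)$. For each $j\in I$ we have $z_*^{(j)}\in U\setminus K_R$. There is thus a holomorphic coordinate $\zeta_j$, centered at that point, in which $h_U=\kappa(z_*)+\re\zeta_j^{p_j}$ for some integer $p_j\ge1$.

Put $p=\prod_{j\in I}p_j$. Consider the analytic disc $\zeta_j=\zeta^{p/p_j}$, $j\in I$, with the other components fixed. For small $\zeta$ we have $\kappa=\kappa(z_*)+\re\zeta^p$ on this disc. So $u+\kappa$ is subharmonic in $\zeta$ with a maximum at $0$, and is therefore constant. Points with $\re\zeta^p<0$ are then maximizers with smaller $\kappa$, a contradiction.
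\end{proof}

\section{Quantitative identifiability of $\mathcal M(\Theta)$}
\label{sec:inverse}

In this section $\Theta\subset\R_{>0}^{2d}$ is compact, and $G,G'$ are probability measures on $\Theta$. Define the entire function
\[
\Phi(z)=\int\gamma(\theta)\,\e^{\langle\theta,z\rangle}\,d(G-G')(\theta),\qquad z\in\C^{2d},
\]
where the pairing is bilinear. Apply $\iota$ coordinatewise to $y\in(0,1)^d$. For $k\in\Z^{2d}$,
\begin{equation}\label{eq:branches}
\Phi(\iota(y)+2\pi\ii k)=\prod_{j=1}^dy_j(1-y_j)\int g_\theta(y)\,\e^{2\pi\ii\langle k,\theta\rangle}\,d(G-G')(\theta).
\end{equation}
We first show that these values control $W_1(G,G')$. We then show that the data control $\Phi$ on $K_R^d$. Theorem~\ref{thm:harmonic} connects the two statements.

\begin{lem}\label{lem:sheets}
Suppose that $\mathcal F(\Theta)$ is identifiable. There is a finite set $\mathcal Y\subset(0,1)^d$, depending only on $\Theta$, such that for every integer $T\ge1$,
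\[
W_1(G,G')\le\frac CT+CT^{2d}\max_{y\in\mathcal Y,\ |k|_\infty\le T}|\Phi(\iota(y)+2\pi\ii k)|.
\]
\end{lem}

\begin{proof}
The kernels $g_\theta$, $\theta\in\Theta$, are linearly independent \citep{Yakowitz1968}. Indeed, the coefficients of a nontrivial relation sum to zero, so its positive and negative parts normalize to two equal finite mixtures.

Fix $\theta^0\in\R^{2d}$, and let $Z$ be the finite set of $m\in\Z^{2d}$ with $\theta^0+m\in\Theta$. By independence, there is a set $\mathcal Y_0$ of $|Z|$ points for which the matrix $(g_{\theta^0+m}(y))_{m\in Z,\,y\in\mathcal Y_0}$ is invertible. Choose a closed ball $B$ about $\theta^0$, of radius less than $1/2$, on which this matrix remains defined and invertible. Since $\Theta$ is compact, we can also arrange that $(B+m)\cap\Theta=\varnothing$ for $m\notin Z$.

The interiors of finitely many such balls cover the torus $\R^{2d}/\Z^{2d}$. Let $\{\chi_B\}$ be a smooth partition of unity subordinate to them, and let $\mathcal Y$ be the union of the corresponding sets $\mathcal Y_0$.

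Let $\varphi$ be $1$-Lipschitz on $\R^{2d}$, with $\varphi(0)=0$. For each ball $B$ and each $\theta\in B$, solve the linear system
\[
\sum_{y\in\mathcal Y_0}\psi_{B,y}(\theta)\,g_{\theta+m}(y)=\chi_B(\theta)\,\varphi(\theta+m),\qquad m\in Z.
\]
The solutions vanish near $\partial B$, and are bounded and Lipschitz uniformly in $\varphi$. Extend them by zero to the torus and sum over $B$. We obtain $\Z^{2d}$-periodic functions $\psi_y$, with sup norms and Lipschitz constants at most $C$, such that
\[
\varphi(\theta)=\sum_{y\in\mathcal Y}\psi_y(\theta)\,g_\theta(y),\qquad\theta\in\Theta.
\]
By Jackson's theorem, each $\psi_y$ is uniformly within $C/T$ of a trigonometric polynomial with frequencies $|k|_\infty\le T$. That polynomial is bounded by $C$, and hence so are its coefficients. Integrate against $G-G'$ and use \eqref{eq:branches}. The supremum over $\varphi$ gives the result, by Kantorovich--Rubinstein duality.
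\end{proof}

\begin{lem}\label{lem:counts}
Let $C_0=1200\cdot4^d$. There is $\ell_0$, depending only on $\Theta$, with the following property. Let $\ell\ge\ell_0$ be an integer, $14\le R\le\sqrt\ell$ and $C_0\ell\e^R\le N\le\infty$. If $\TV(P_G^N,P_{G'}^N)\le\e^{-4\ell}$, then $|\Phi|\le\e^{-\ell/2}$ on $K_R^d$.
\end{lem}

\begin{proof}
Put $m=m_G-m_{G'}$ and fix $y^0\in[\e^{-R},\e^{-1}]^d$. By \eqref{eq:branches}, it is enough to show that $|m(y^0)|\le\e^{-\ell/2}$. We test $m$ against its own Taylor polynomial, localized by a binomial weight. In this proof $\Xi$ denotes a factor of the form $(\ell\e^R)^C$, where $C$ may change from line to line.

Write $\xi_j=y_j/y_j^0-1$. The function $m$ is holomorphic and bounded by $\Xi$ on the polydisc $|\xi|_\infty\le1/2$. Let $p$ be its Taylor polynomial of total degree $\ell$ at $y^0$. By Cauchy's estimate, the homogeneous term of degree $i$ in the Taylor series is at most $\Xi(2|\xi|_\infty)^i$. Hence
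\begin{equation}\label{eq:taylor}
\begin{aligned}
&|p|\le\Xi\,(1+2|\xi|_\infty)^\ell&&\text{for all }\xi\in\C^d,\\
&|p|\le\Xi\ \text{ and }\ |p-m|\le\Xi\,4^{-\ell}&&\text{for }|\xi|_\infty\le1/8.
\end{aligned}
\end{equation}
Write $p=\sum_{|\nu|\le\ell}p_\nu\prod_j(y_j/y_j^0)^{\nu_j}$. The first bound, applied on the torus $|y_j|=y_j^0$, gives $|p_\nu|\le\Xi\,5^\ell$.

Let $\bin(A;M,y)=\binom MAy^A(1-y)^{M-A}$, and set
\[
M_j=4^{d-j}\lceil1200\,\ell\e^R\rceil,\qquad A_j=\lceil M_jy_j^0\rceil,\qquad\omega(y)=\prod_{j=1}^d\bin(A_j;M_j,y_j).
\]
Then $M_jy_j^0\ge1200\,\ell$ and $M_1+\ell\le N$. Also $M_j-A_j\ge M_j/2\ge M_{j+1}+\ell$ for $j<d$. For $|\nu|\le\ell$,
\[
\omega(y)\prod_j(y_j/y_j^0)^{\nu_j}
=\Biggl(\prod_j\prod_{i=1}^{\nu_j}\frac{A_j+i}{(M_j+i)\,y_j^0}\Biggr)\prod_j\bin(A_j+\nu_j;M_j+\nu_j,y_j),
\]
and the factor in parentheses is at most $2^\ell$.

The last product is the probability, given $Y=y$, of the following event. Exactly $A_1+\nu_1$ of the first $M_1+\nu_1$ draws fall in category $1$. Among the first $M_2+\nu_2$ of the $M_1-A_1$ others, exactly $A_2+\nu_2$ fall in category $2$, and so on. The ordered draws can be simulated from the counts, or from $X$, without knowledge of $G$. The integral of that product against $m$ is therefore at most $\e^{-4\ell}$ in absolute value. Consequently,
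\begin{equation}\label{eq:test}
\left|\int_{(0,1)^d}m\,p\,\omega\,dy\right|\le\Xi\,10^\ell\e^{-4\ell}\le\Xi\,4^{-\ell}.
\end{equation}

Next put $r_j=A_j/M_j$, which lies in $I_j=[y_j^0,y_j^0+1/M_j]$. In terms of the Bernoulli Kullback--Leibler divergence,
\[
\bin(A_j;M_j,y_j)=\bin(A_j;M_j,r_j)\,\e^{-M_j\KL(r_j\|y_j)}.
\]
The first factor lies between $(M_j+1)^{-1}$ and $1$, and
\[
\frac{(r-y)^2}{2\max\{r,y\}}\le\KL(r\|y)\le\frac{(r-y)^2}{y(1-y)}.
\]
If $y\in(0,1)^d$ and $|\xi_j|>1/8$, then $|r_j-y_j|\ge y_j^0|\xi_j|/2$ and $\max\{r_j,y_j\}\le9y_j^0|\xi_j|$. Hence $M_j\KL(r_j\|y_j)\ge16\ell|\xi_j|$, and
\[
\omega(y)\,(1+2|\xi|_\infty)^{2\ell}\le\e^{-12\ell|\xi|_\infty}\le4^{-\ell}\qquad\text{when }|\xi|_\infty>1/8.
\]
Together with \eqref{eq:taylor}, $\omega\le1$ and $\int|m|\le2$, this gives $\int|p|\,|p-m|\,\omega\le\Xi\,4^{-\ell}$. Adding \eqref{eq:test} yields $\int p^2\omega\le\Xi\,4^{-\ell}$.

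On the box $I=\prod_jI_j$ we have $M_j\KL(r_j\|y_j)\le1$, so $\omega\ge1/\Xi$ there. Expanding $p$ in the Legendre polynomials of $I$ and applying Cauchy--Schwarz gives
\[
m(y^0)^2=p(y^0)^2\le\prod_{j=1}^d\bigl((\ell+1)^2M_j\bigr)\int_Ip^2\,dy\le\Xi\,4^{-\ell}.
\]
Since $R\le\sqrt\ell$, the right side is at most $\e^{-\ell}$ for large $\ell$.
\end{proof}

\begin{thm}\label{thm:inverse}
Let $\Theta\subset\R_{>0}^{2d}$ be compact, with $\mathcal F(\Theta)$ identifiable. For all probability measures $G,G'$ on $\Theta$, all $L\ge1$ and all $1\le N\le\infty$,
\[
\TV(P_G^N,P_{G'}^N)\le\e^{-L}\quad\Longrightarrow\quad W_1(G,G')\le C\,\Lambda(L,N)^{-1/2}.
\]
\end{thm}

\begin{proof}
Put $\ell=\lfloor\min\{L/4,\,N/(C_0\e^{14})\}\rfloor$. If $\ell$ is bounded then so is $\Lambda(L,N)$, and the conclusion follows from the boundedness of $\Theta$. We may thus assume that $\ell$ is large. Put
\[
R=\min\bigl\{\ell^{1/8},\ \log(N/(C_0\ell))\bigr\}\ge14.
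\]
We first check that
\begin{equation}\label{eq:compare}
\ell\log R\ge c\,\Lambda(L,N).
\end{equation}
If $N\le L$, this holds because $\ell\ge cN$. If $N>L$, then $cL\le\ell\le L$ and
\[
\log(N/(C_0\ell))\ge\max\{14,\ \log(N/L)-\log C_0\}\ge c\log(1+N/L).
\]
Hence $R^8\ge c\min\{L,\log(1+N/L)\}$, which gives \eqref{eq:compare} since $R\ge14$.

Lemma~\ref{lem:counts} shows that $|\Phi|\le\e^{-\ell/2}$ on $K_R^d$. For $S\ge1$, every coordinate of a point of $\Omega_S^d$ has real part at most $2S$. Since $\Theta$ is a compact subset of the positive orthant, $|\Phi|\le\e^{C_1S}$ on $\Omega_S^d$ for a constant $C_1$.

Take $\mathcal Y$ from Lemma~\ref{lem:sheets} and a compact $Q$ with $\iota(\mathcal Y)\subset Q^d$. Apply Theorem~\ref{thm:harmonic} to $u=2(\log|\Phi|-C_1S)/\ell$. For $S\ge\max\{S_0,R^2\}$ we obtain
\[
\log|\Phi(\iota(y)+2\pi\ii k)|\le C_1S-\frac{c_1\ell\log R}{S},\qquad y\in\mathcal Y,\quad|k|_\infty\le\delta S.
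\]
Choose $S^2=c_1\ell\log R/(C_1+1)$. This is admissible for large $\ell$, because $R^2\le\ell^{1/4}$, and it makes the right side equal to $-S$. Lemma~\ref{lem:sheets} with $T=\lfloor\delta S\rfloor$ now gives
\[
W_1(G,G')\le C/S+CS^{2d}\e^{-S}\le C/S.
\]
The theorem follows from \eqref{eq:compare}.
\end{proof}

\begin{cor}\label{cor:ident}
For compact $\Theta$, the class $\mathcal M(\Theta)$ is identifiable if and only if $\mathcal F(\Theta)$ is. In that case, $P_G^N=P_{G'}^N$ implies $W_1(G,G')\le CN^{-1/2}$.
\end{cor}

\begin{proof}
Let $L\to\infty$ in Theorem~\ref{thm:inverse}, so that $\Lambda(L,N)\to N$. The case $N=\infty$ gives the nontrivial direction of the first assertion.
\end{proof}

\begin{rem}
Compactness cannot be dropped. Finite beta mixtures are identifiable on the strip $\{0<a<1,\ b>0\}$ by \citet[Thm.~12]{NguyenGupta2026}. For nonzero $\psi\in C_c^\infty(0,1)$, integration by parts and the series for $-\log y$ give
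\[
\int\psi'(a)\,y^{a-1}\,da=\sum_{k\ge1}\frac1k\int\psi(a)\,y^{a-1}(1-y)^k\,da,\qquad0<y<1.
\]
Both sides are beta mixtures with signed mixing measures of finite total variation, since $\int_0^1y^{a-1}|\log y|\,dy=a^{-2}$. One measure lives on $b=1$ and the other on $b\ge2$. Their difference is nonzero and has total mass zero. Its normalized positive and negative parts are distinct probability measures on the strip with the same mixture.
\end{rem}

\section{The minimax rate}
\label{sec:minimax}

The lower bound rests on the fact that, at precision $\e^{-L}$, the beta-binomial laws span only $O(\Lambda(L,N))$ dimensions. Write $\beta_{a,b}^N$ for the beta-binomial law on $\{0,\dots,N\}$, and $\beta_{a,b}^\infty$ for the beta law. Let $\|\cdot\|_1$ be the total variation norm of signed measures.

\begin{lem}\label{lem:dimension}
Let $B\subset\R_{>0}^2$ be compact. For $L\ge1$ and $1\le N\le\infty$, there is a linear space $E$ of signed measures, with $\dim E\le C\Lambda(L,N)$, such that
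\[
\min_{\eta\in E}\|\beta_{a,b}^N-\eta\|_1\le\e^{-L},\qquad(a,b)\in B.
\]
\end{lem}

\begin{proof}
The space of all signed measures on $\{0,\dots,N\}$ has dimension at most $2N$. So we need only attain the second term of the minimum in \eqref{eq:Lambda}. By symmetry, it suffices to approximate the contribution of the beta density on $(0,1/2]$. For a large constant $A$, put
\[
\ell=\lceil AL\rceil,\qquad r_*=\min\{AL,\ \log(2+N/L)\}.
\]

In the variable $s=-\log y$, the beta density is a bounded multiple of $\e^{-as}(1-\e^{-s})^{b-1}$. For $r\ge\log2$, this is holomorphic and bounded by $C\e^{-cr}$ on the disc $|s-3r/2|\le r$. Its Taylor polynomial of degree $\ell$ approximates it in $L^1[r,2r]$ to within $Cr\e^{-cr}2^{-\ell}$. Cover $[\log2,r_*]$ by at most $C\log(2+r_*)$ such intervals, with $r=2^i\log2$. We obtain a fixed space of piecewise polynomials on $[\log 2,r_*]$, of dimension at most $C\ell\log(2+r_*)$, with total error at most $C2^{-\ell}$. Binomial sampling is linear and does not increase $\|\cdot\|_1$, so the same bounds hold for finite $N$.

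It remains to treat $y<\e^{-r_*}$. If $r_*=AL$, this region has mass at most $C\e^{-cAL}$ and we discard it. Otherwise $N$ is finite and $Ny\le L$ on this region. The binomial law is the convolution power
\[
\bigl(\delta_0+y(\delta_1-\delta_0)\bigr)^{*N}=\sum_{i=0}^N\binom Niy^i(\delta_1-\delta_0)^{*i},
\]
whose $i$th term has norm at most $(2L)^i/i!$. For $A\ge4\e$, the terms with $i>\ell$ have total norm at most $2^{-\ell}$. The remaining terms lie in a fixed space of dimension at most $\ell+1$.

For large $A$, the errors sum to at most $\e^{-L}$. The total dimension is at most $CL\log(2+r_*)$, which has the required order.
\end{proof}

We use below that $\Lambda(\lambda L,N)\asymp\Lambda(L,N)$ for fixed $\lambda>0$, uniformly in $L$ and $N$. This follows directly from \eqref{eq:Lambda}.

\begin{thm}\label{thm:main}
Let $\Theta\subset\R_{>0}^{2d}$ be compact. The following hold for all $n\ge3$ and $1\le N\le\infty$, with constants depending only on $\Theta$.
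\begin{enumerate}
\item[(i)] If $\mathcal F(\Theta)$ is not identifiable, then $\Risk_{n,N}(\Theta)\ge c$.
\item[(ii)] If $\mathcal F(\Theta)$ is identifiable, then $\Risk_{n,N}(\Theta)\le C\Lambda(\log n,N)^{-1/2}$.
\item[(iii)] If $\Theta$ contains a set $B\times\{\theta_2\}\times\dots\times\{\theta_d\}$, where $B$ is a nondegenerate square, then $\Risk_{n,N}(\Theta)\ge c\Lambda(\log n,N)^{-1/2}$.
\end{enumerate}
In particular, if $\Theta$ has nonempty interior and $\mathcal F(\Theta)$ is identifiable, then
\[
\Risk_{n,N}(\Theta)\asymp\Lambda(\log n,N)^{-1/2}
\qquad\text{and}\qquad
\Risk_{n,\infty}(\Theta)\asymp(\log n\,\log\log n)^{-1/2}.
\]
\end{thm}

\begin{proof}
For any $G,G'$ on $\Theta$, Le Cam's two-point inequality gives
\begin{equation}\label{eq:lecam}
\Risk_{n,N}(\Theta)\ge\tfrac12W_1(G,G')\bigl(1-n\TV(P_G^N,P_{G'}^N)\bigr).
\end{equation}
This proves (i).

For (ii), note that $\theta\mapsto g_\theta$ is Lipschitz into $L^1$ on a compact box containing $\Theta$. Hence $\TV(P_G^N,P_{G'}^N)\le CW_1(G,G')$, uniformly in $N$. Rounding locations and weights gives an $\epsilon$-net, in $W_1$, of the probability measures on $\Theta$, with log-cardinality at most $C\epsilon^{-2d-1}$. Let $\widehat G$ be selected from this net by the minimum distance rule of \citet{Yatracos1985}. For $K\ge2$ candidate laws, its expected total variation error is at most three times that of the best candidate, plus $C(n^{-1}\log K)^{1/2}$; see \citet[Chs.~6--7]{Devroye2001}. Taking $\epsilon=n^{-1/(2d+3)}$ gives
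\[
\mathbb E_G\TV(P_{\widehat G}^N,P_G^N)\le C\epsilon.
\]
By Markov's inequality, this distance exceeds $\sqrt\epsilon$ with probability at most $C\sqrt\epsilon$. Off that event, apply Theorem~\ref{thm:inverse} with $L=(\log n)/(4d+6)$. For large $n$ we obtain
\[
\mathbb E_GW_1(\widehat G,G)\le C\Lambda(L,N)^{-1/2}+C\sqrt\epsilon\le C\Lambda(\log n,N)^{-1/2}.
\]
Bounded values of $n$ are covered by enlarging $C$.

For (iii), take $E$ from Lemma~\ref{lem:dimension} with $L=2\log n$, and put $D=\dim E+2$. Choose $D$ points of $B$ at mutual distance at least $cD^{-1/2}$. Let $\eta_1,\dots,\eta_D\in E$ approximate the corresponding laws $\beta^N_{a,b}$. By counting dimensions, there are real numbers $\mu_i$ with
\[
\sum_i\mu_i\eta_i=0,\qquad\sum_i\mu_i=0,\qquad\sum_i|\mu_i|=2.
\]
Keep $\theta_2,\dots,\theta_d$ fixed, and let $G$ and $G'$ put the masses $(\mu_i)_+$ and $(-\mu_i)_+$ on the chosen points. Their supports are disjoint, so $W_1(G,G')\ge cD^{-1/2}$. The laws of the first coordinate of an observation differ by at most $2\e^{-L}$ in norm. The conditional law of the other coordinates given the first is the same under both measures. Thus $\TV(P_G^N,P_{G'}^N)\le n^{-2}$, and \eqref{eq:lecam} proves (iii).
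\end{proof}

\begin{rem}
The construction in (iii) works for every $L\ge1$, so Theorem~\ref{thm:inverse} is sharp whenever $\Theta$ has interior. Taking $E$ to be the whole space shows that the order $N^{-1/2}$ in Corollary~\ref{cor:ident} is then sharp as well. The proof of (ii) shows that any estimator supported on $\Theta$ attains the rate, provided its expected total variation error is uniformly bounded by a negative power of $n$.
\end{rem}

\section{Implications}
\label{sec:implications}

The Dirichlet distribution with parameter $\alpha\in\R_{>0}^J$ is the generalized Dirichlet distribution with
\begin{equation}\label{eq:embed}
a_j=\alpha_j,\qquad b_j=\alpha_{j+1}+\dots+\alpha_J.
\end{equation}
This map is linear and injective, so it changes Wasserstein distances by bounded factors. We keep the notation $\mathcal F$, $\mathcal M$ and $\Risk_{n,N}$ for subfamilies in their own parameters. For convex sets, the identifiability hypothesis has a simple geometric form.

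\begin{prop}\label{prop:convex}
Let $\Theta\subseteq\R_{>0}^J$ be convex. Finite Dirichlet mixtures on $\Theta$ are identifiable if and only if $\Theta$ contains no set $\{\alpha,\alpha+e_1,\dots,\alpha+e_J\}$. For a closed box, this means that at least one side is shorter than $1$.
\end{prop}

\begin{proof}
Necessity follows from \eqref{eq:shift}. Conversely, suppose that there is a nontrivial linear relation among kernels with parameters in $\Theta$. By \citet[Lem.~16]{NguyenGupta2026}, we may assume that these parameters are congruent modulo $\Z^J$. Write them as $r+\nu$, with a common $r$ and nonnegative integer vectors $\nu$. Dividing the relation by $\prod_jx_j^{r_j-1}$ leaves a nonzero polynomial $p$ that vanishes on the simplex. Hence $p=(1-\sum_jx_j)\,q$ for a nonzero polynomial $q$.

The Newton polytope of a product is the Minkowski sum of the Newton polytopes of its factors. If $x^\nu$ occurs in $q$, the Newton polytope of $p$ therefore contains $\nu,\nu+e_1,\dots,\nu+e_J$. By convexity, its translate by $r$ lies in $\Theta$.
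\end{proof}

\begin{prop}\label{prop:GD}
Let $\Theta=\Theta_1\times\dots\times\Theta_d$, where each $\Theta_j\subset\R_{>0}^2$ is compact and convex with nonempty interior. If some $\Theta_j$ contains a translate of $\{0,e_1,e_2\}$, then $\Risk_{n,N}(\Theta)\asymp1$. Otherwise $\Risk_{n,N}(\Theta)\asymp\Lambda(\log n,N)^{-1/2}$.
\end{prop}

\begin{proof}
The kernels $g_\theta$, $\theta\in\Theta$, are the tensor products of $d$ families of beta densities. They are linearly independent exactly when each family is. Apply Proposition~\ref{prop:convex} with $J=2$, and then Theorem~\ref{thm:main}.
\end{proof}

For $J\ge3$, the Beta-Liouville distribution has parameters $(a_1,\dots,a_{J-1},a,b)$; see \citet{Fan2013}. Under it, $X_J$ is beta with parameters $(b,a)$, and $(X_1,\dots,X_{J-1})/(1-X_J)$ is independent of $X_J$ and Dirichlet with parameter $(a_1,\dots,a_{J-1})$.

\begin{prop}\label{prop:BL}
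Let $J\ge3$, and let $\Theta\subset\R_{>0}^{J+1}$ be compact with nonempty interior. If finite Beta-Liouville mixtures on $\Theta$ are identifiable, then all Beta-Liouville mixtures on $\Theta$ are identifiable, and $\Risk_{n,N}(\Theta)\asymp\Lambda(\log n,N)^{-1/2}$.
\end{prop}

\begin{proof}
List $X_J$ first. The distribution is then generalized Dirichlet, with $\theta_1=(b,a)$ and with $\theta_2,\dots,\theta_d$ obtained from $(a_1,\dots,a_{J-1})$ as in \eqref{eq:embed}. This parameter map is linear and injective, and the image of $\Theta$ satisfies the hypothesis of Theorem~\ref{thm:main}(iii). That theorem and Corollary~\ref{cor:ident} give the result.
\end{proof}

\begin{prop}\label{prop:Dir}
Let $\Theta\subset\R_{>0}^J$ be compact with nonempty interior. If finite Dirichlet mixtures on $\Theta$ are identifiable, then all Dirichlet mixtures on $\Theta$ are identifiable, and
\[
c\,\Lambda(\log n,N)^{-(J-1)/J}\le\Risk_{n,N}(\Theta)\le C\,\Lambda(\log n,N)^{-1/2}.
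\]
\end{prop}

\begin{proof}
Identifiability and the upper bound follow from Corollary~\ref{cor:ident} and Theorem~\ref{thm:main}(ii), applied to the image of $\Theta$ under \eqref{eq:embed}.

For the lower bound, we simulate an observation from a vector with law $\bigotimes_j\beta_{a_j,b_j}^N$, by a rule that does not involve $\alpha$. For $N=\infty$ this is the map $Y\mapsto X$. For finite $N$, turn the $j$th count into a uniformly ordered binary sequence of length $N$. Assign the $i$th draw to the first category $j$ whose sequence has a $1$ in position $i$, and to category $J$ if there is none.

Take $E$ from Lemma~\ref{lem:dimension}, with $L=2\log n+d$ and a compact set containing all the pairs $(a_j,b_j)$. Each product law is within $2^d\e^{-L}\le n^{-2}$ of $E^{\otimes d}$. Choose $D=(\dim E)^d+2$ points in a cube contained in $\Theta$, at mutual distance at least $cD^{-1/J}$. The construction in Theorem~\ref{thm:main}(iii) gives $G,G'$ with $W_1(G,G')\ge cD^{-1/J}$ and $\TV(P_G^N,P_{G'}^N)\le n^{-2}$. Now apply \eqref{eq:lecam}.
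\end{proof}

\begin{rem}
A parameter-free bijection of the sample space does not change the risk. The results for $N=\infty$ therefore pass from beta to beta prime mixtures, and from Dirichlet to inverted Dirichlet mixtures; compare \citet[Rem.~14]{NguyenGupta2026}. The two bounds in Proposition~\ref{prop:Dir} agree only when $J=2$, and the exact exponent for $J\ge3$ remains open. A natural approach is to seek a stronger form of Theorem~\ref{thm:harmonic} on the hypersurface $\{\e^{z_1}+\dots+\e^{z_J}=1\}$, which is a quotient of $V^d$.
\end{rem}

\end{document}
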